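# Delay-Optimal Reconfigurable MAC with One Piggybacked Bit: An Iterated-Logarithm Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the smallest mean backlog achievable by any medium access control (MAC) protocol when $N$ unsaturated devices share a collision channel at load $1-\varepsilon$ and may piggyback control information. For comparable arrival rates, the optimum is $(1+o(1))\big(\sigma^2/(2\varepsilon)+N\log^*(1/\varepsilon)\big)$ as $\varepsilon\to0$, uniformly in $N$. Here $\sigma^2$ is the variance of the arrivals per slot and $\log^*$ is the iterated logarithm. For arbitrary rates, a water-filling formula gives the optimum up to absolute constant factors in the backlog and in $\varepsilon$. The lower bounds allow known rates and unlimited headers. They are attained with unknown rates and one bit per packet, by a MAC that schedules the devices above a threshold and lets the others contend. The customary "queue non-empty" bit is shown to be worse by an unbounded factor.**

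## I. Introduction

### A. Background and Motivation

An access point (AP) serving machine-type traffic does not know which devices have packets. It loses slots to empty queues if it schedules the devices, and to collisions if it lets them contend. Dalili Shoaei, Derakhshani and Le-Ngoc [1] combine three remedies. Devices above a threshold receive deterministic assignment (DA), while the others use random access (RA). Each packet carries a bit reporting whether the queue is non-empty. Unknown arrival probabilities are learned online.

Their analysis optimizes within this architecture. We ask whether the architecture itself is optimal. Could a different protocol do much better? Is one bit enough, and what should it report? Since many protocols achieve full throughput, we compare them by mean backlog, or equivalently by mean delay.

### B. Scope of the Paper and Contributions

We make three contributions.

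First, we characterize the optimal backlog for arbitrary heterogeneous rates, up to constants (Theorem 1). A learned DA/RA threshold with one-bit headers attains it.

Second, for comparable rates we find the exact leading behavior (Theorem 2). It is the centralized backlog plus $\log^*(1/\varepsilon)$ packets per device. Each scheduled device keeps that many packets in reserve, and its bit reports whether the queue exceeds the reserve.

Third, we prove that reporting non-emptiness instead costs at least order $(\log(1/\varepsilon))^{2/3}$ packets per device (Theorem 3).

We use the classical slotted collision channel with free, immediate feedback. The slice reservations, fading and carrier sensing of [1] are not modeled. Absolute constants are not optimized. Since $\log^*$ is at most 5 for any practical argument, the engineering message is that a few packets per scheduled device suffice.

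### C. Related Works

At loads below $1/e$, contention achieves constant mean delay [2]. With an infinite population, no protocol is stable at loads close to one [3], [4].

For $N$ queued devices at any load, Ouyang and Teneketzis [5] obtain delay at most $2N/\varepsilon$ without headers. With control bits, Chlebus, Kowalski and Rokicki [6] show that backlog of order $N^2$ is achievable and necessary against a rate-one adversary. Bienkowski et al. [7] come within an additive $O(N^2)$ of centralized scheduling, which gives $\sigma^2/(2\varepsilon)+O(N^2)$ in our model. These are the closest guarantees we know. At $\varepsilon=1/N$ they give $O(N^2)$, against a centralized lower bound of order $N$. For equal rates, we show that the answer is $(1+o(1))N\log^*N$.

Mohan et al. [8] advocate exhaustive service in a related polling model with queue reports. In our model, cyclic exhaustive service needs only the non-emptiness bit, so Theorem 3 shows that it is suboptimal.

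Several of our tools are borrowed. The protocol uses tree splitting [9], a lagging clock [10], and the idea of safety stocks [11]. Iterated logarithms have appeared in contention resolution in connection with energy [12]. The converse uses a genie that names two colliding devices, as in [4], and conditional independence given common feedback, as in [5].

### D. Structure

Sections II and III give the model and the theorems. Sections IV and V construct the protocol for known and unknown rates. Section VI proves the lower bounds. Section VII gives examples, and Section VIII concludes.

## II. System Model

### A. Network Model

At the start of each slot $t=1,2,\dots$, device $i\in\{1,\dots,N\}$ receives a packet with probability $a_i\in(0,1/2]$, independently across devices and slots. Put
$$\rho=\sum_i a_i=1-\varepsilon,\qquad \sigma^2=\sum_i a_i(1-a_i).$$
We assume $0<\varepsilon\le1/4$, so $3/8\le\rho/2\le\sigma^2\le1$.

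Buffers are unlimited and initially empty. Let $Q_i(t)$ be the queue at the end of slot $t$, and let $Q=\sum_iQ_i$. The total number of arrivals in slots $r+1,\dots,t$ is $A(r,t]$.

### B. Device Operation

In each slot, a device stays silent, sends a queued data packet, or sends a control packet without data. Either kind of packet may carry a finite binary header. A transmission succeeds exactly when it is the only one in the slot. Everyone then learns whether the slot was idle, a collision or a success. A success also reveals the sender, the packet type and the header.

A *protocol* specifies each device's action as a function of its own arrivals so far, past feedback, private randomness and shared randomness. This includes scheduling by the AP, whose decisions every device can reproduce. A *delivery* is a successful data transmission.

Throughout, $c,C>0$ are absolute constants and $C_a$ may depend on $a=(a_i)$. Their values may change between occurrences.

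## III. Problem Formulation

For a protocol $\pi$, define
$$B^\pi(a)=\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,Q(t),\qquad B^*(a)=\inf_\pi B^\pi(a).$$
Protocols in the infimum may depend on $a$. By Little's law, the mean waiting time of a stable protocol is its mean backlog divided by $\rho$.

Every backlog dominates the centralized queue $Q_c(t)=(Q_c(t-1)+A(t-1,t]-1)^+$. Its stationary mean, obtained by squaring this recursion, gives
$$B^*(a)\ge\frac{\sigma^2}{2\varepsilon}-\frac\rho2\ge\frac3{32\varepsilon}.\tag{1}$$

Let $\Lambda_0=1$, $\Lambda_{h+1}=2^{\Lambda_h}$, and $\log^*x=\min\{h\ge0:x\le\Lambda_h\}$. Since $\Lambda_{h+1}\ge\max(2\Lambda_h,\Lambda_h^2)$,
$$\log^*(uv)\le\log^*u+\lceil\log_2v\rceil^+\le\log^*u+v,\qquad \log^*(u^2)\le\log^*u+1.\tag{2}$$

For a budget $\delta>0$, define the *water level* and the *total reserve* by
$$\tau_a(\delta)=\sup\Big\{\tau:\sum_i\min(a_i,\tau)\le\delta\Big\},\qquad \Phi_a(\delta)=\sum_i\log^*\frac{a_i}{\tau_a(\delta)}.$$
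Only devices above the level contribute to $\Phi_a$, which is nonincreasing in $\delta$. If $\delta\ge\rho$, the level is infinite and $\Phi_a(\delta)=0$.

**Theorem 1.** *There is a protocol $\pi$ that has one-bit headers and knows only $N$ such that, for every $a$,*
$$c\Big(\frac1\varepsilon+\Phi_a(200\varepsilon)\Big)\le B^*(a)\le B^\pi(a)\le C\Big(\frac1\varepsilon+\Phi_a(\varepsilon/200)\Big).$$

**Theorem 2.** *Let $\ell=\log^*(1/\varepsilon)$ and suppose that $\min_i a_i\ge\sqrt\varepsilon/N$. Then*
$$N(\ell-16)\le B^*(a)\le N\ell+C(N+1/\varepsilon).\tag{3}$$
*Moreover, as $\varepsilon\to0$, uniformly in $N$ and $a$,*
$$B^*(a)=(1+o(1))\Big(\frac{\sigma^2}{2\varepsilon}+N\ell\Big).\tag{4}$$
*Both upper bounds hold without the condition on $\min_i a_i$. They are attained by one-bit protocols that know only $N$.*

**Theorem 3.** *Let all rates be equal and let $\varepsilon$ be below an absolute constant. Suppose the header of every data packet delivered by device $i$ in slot $t$ is $\mathbf 1\{Q_i(t)>0\}$. Then $B^\pi(a)\ge cN(\log(1/\varepsilon))^{2/3}$.*

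## IV. Reconfigurable MAC Scheduling with Traffic Knowledge

### A. Threshold Scheduling with Reserves

The protocol runs in *rounds* $s=1,2,\dots$. Only packets that arrived by slot $s$ are *eligible* in round $s$. Rounds run in order and as early as possible, except that round $s$ cannot begin before slot $s$. A round may take any number of slots, including zero.

**Algorithm 1: Threshold MAC with reserves**

**Input:** Nominal rates $b=(b_i)$ and a budget $\delta$.

**Initialization:**

- Set $\tau=\tau_b(\delta)$, $k_i=\log^*(b_i/\tau)$, $L_i=\lceil40/b_i\rceil$ and $L_0=\lceil1/\delta\rceil$.
- Assign device $i$ to DA if $b_i>\tau$, and to RA otherwise.
- Give device $i$ an initial stock of $k_i$ eligible dummy packets, to be sent as control packets.
- Start a cycle for each DA device at round 0.

**Header:** Device $i$ sends bit 1 exactly when more than $k_i$ eligible packets remain after the transmission.

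**Round $s$:**

1. *DA regime.* Consider each DA device $i$, and let $s'$ be the start of its current cycle. If $s=s'+\Lambda_dL_i$ for some $d\ge0$, make *visit $d$*: grant the device one slot, in which it sends an eligible packet if it has one.
   - If the slot is idle or the bit is 0, the visit ends and the cycle continues.
   - If the bit is 1, keep granting slots until a 0 is received. Exactly $k_i$ eligible packets then remain, and a new cycle starts at $s$.
2. *RA regime.* If $L_0$ divides $s$, all RA devices with eligible packets transmit. Colliding devices split into two groups by fair coins, and the groups are handled recursively. After a success, the sender keeps the channel until its bit is 0.

For the RA group, a cycle is a block of $L_0$ rounds.

Thus an unsuccessful DA visit consumes a reserve packet, and the waiting time is then exponentiated. A slot is lost only after the whole reserve has been consumed.

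### B. Backlog Analysis

Call a slot within a round *wasted* if it is idle or a collision. Let $W(r,t]$ count the wasted slots in rounds $r+1,\dots,t$. Let $V(r)$ count the eligible packets left after round $r$, including dummies. Define
$$M(t)=\max_{0\le r\le t}\{V(r)+A(r,t]+W(r,t]-(1-\delta)(t-r)\}.$$

**Proposition 1.** *Suppose $a_i/2\le b_i\le2a_i$ for all $i$, and $\delta\le\varepsilon/50$. Let $n$ be one plus the number of DA devices. Then, for all $t$, $Q(t)\le M(t)$ and*
$$\mathbb E M(t)\le\frac{\sigma^2}{2(\varepsilon-22\delta)}+\Phi_b(\delta)+C\big(n+n^{2/3}\delta^{-1/3}\big).\tag{5}$$
*Also, for fixed $a$ and $\delta$ bounded away from zero, $\mathbb EM(t)^2$ is bounded uniformly in $t$, $b$ and $\delta$.*

*Proof.* Let $r\le t$ be the last time such that rounds $1,\dots,r$ are complete at the end of slot $r$; time 0 qualifies. Every slot in $(r,t]$ is used by a round in $(r,t]$. Each such slot is wasted, removes a dummy, or delivers a packet. Since $V(r)$ counts both $Q(r)$ and the remaining dummies,
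$$Q(t)\le V(r)+A(r,t]+W(r,t]-(t-r)\le M(t).\tag{6}$$

When indexed by rounds, the DA devices and the RA group form $n$ independent processes. Each consists of independent, identically distributed cycles. A cycle is *in progress at $r$* if it starts at or before round $r$ and ends after it.

**Lemma 1.** *The number $Z$ of wasted slots in a cycle satisfies $\ln\mathbb Ee^{Z/10}\le\tau/b_i$ for DA device $i$, and $\ln\mathbb Ee^{Z/10}\le0.94\,\delta L_0$ for the RA group. For each process and each $r$, the number of arrivals plus wasted slots in the cycle in progress at $r$ has fourth moment at most $C$.*

*Proof.* See Appendix A. □

Let $Y(r)$ be the sum of the last quantity over the $n$ processes. Independence gives
$$\mathbb EY(r)\le Cn,\qquad \mathbb E(Y(r)-\mathbb EY(r))^4\le Cn^2.$$
Let $W'(r,t]$ be the total waste of the cycles that start in $(r,t]$. Then
$$V(r)+W(r,t]\le\Phi_b(\delta)+Y(r)+W'(r,t].$$
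Hence $M(t)\le\Phi_b(\delta)+X_1+X_2+X_3$, where
$$\begin{aligned}X_1&=\max_r\{A(r,t]-(1-22\delta)(t-r)\},\\X_2&=\max_r\{W'(r,t]-20\delta(t-r)\},\\X_3&=\max_r\{Y(r)-\delta(t-r)\}.\end{aligned}$$

Kingman's inequality [13] states that a random walk with step mean $-\gamma<0$ and step variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\gamma)$. Thus $\mathbb EX_1\le\sigma^2/(2(\varepsilon-22\delta))$.

A process whose cycles last at least $L$ rounds starts at most $\lceil(t-r)/L\rceil$ cycles in $(r,t]$. Apply the strong Markov property at its first start after $r$. Since $(n-1)\tau\le\delta$ and $\tau/b_i\le\min(1,\tau L_i/40)$ for DA devices, Lemma 1 yields
$$\ln\mathbb Ee^{W'(r,t]/10}\le\delta(t-r)+n+1.$$
Summing over $r$ gives $\mathbb Ee^{X_2/10}\le e^{n+1}(1+1/\delta)$. By Jensen's inequality, $\mathbb EX_2\le C(n+\ln(1/\delta))$.

Finally, put $z=n^{2/3}\delta^{-1/3}$. The inequality $(x-u)^+\le x^4/u^3$, valid for $u>0$, gives
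$$\mathbb EX_3\le Cn+z+\sum_{j\ge0}\frac{Cn^2}{(z+\delta j)^3}\le C(n+z).$$
This proves (5).

For the second moment, $X_1$ and $X_2$ have exponential tails uniformly in $t$, and $\mathbb EX_3^2\le Cn^2+\sum_{j\ge1}Cn^4/(\delta j)^2$. □

## V. Learning-based Reconfigurable MAC

Set $s_0=0$ and $s_m=2^m$ for $m\ge1$. Epoch $m$ consists of the rounds in $(s_m,s_{m+1}]$.

**Algorithm 2: Threshold MAC with unknown rates**

**Input:** A budget rule $g$, either $g_1(x)=x/75$ or $g_2(x)=x/[75(1+\log^*(1/x))]$.

**At the start of the first round of epoch $m$:**

1. If $m\ge1$, poll the devices in turn to remove all dummies and all packets that arrived by slot $s_m$. The bit reports whether any remain. At most $N$ slots are idle.
2. The number $H_i$ of arrivals at device $i$ up to slot $s_m$ is now public. Set
$$b_i=\frac{H_i+1}{s_m+2},\qquad\hat\varepsilon=\max\Big(1-\sum_ib_i,\frac1{s_m+2}\Big),\qquad\delta_m=g(\hat\varepsilon).$$
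3. Restart Algorithm 1 with input $(b,\delta_m)$ and time origin $s_m$.

Call an epoch *good* if $a_i/2\le b_i\le2a_i$ for all $i$ and $|\hat\varepsilon-\varepsilon|\le\varepsilon/4$. In a good epoch $\delta_m\le\varepsilon/60$, so the moment bounds of Proposition 1 apply.

**Proposition 2.** *Let $U$ bound the right side of (5) over all inputs possible in a good epoch. Under Algorithm 2, for $T\ge2$,*
$$\sum_{t\le T}\mathbb EQ(t)\le UT+C_a\log^3T.$$

*Proof.* See Appendix B. □

*Proof of the upper bound in Theorem 1.* Use $g_1$, so that $\varepsilon/100\le\delta\le\varepsilon/60$ in a good epoch. With $\tau=\tau_b(\delta)$,
$$\sum_i\min(a_i,\tau/2)\ge\tfrac12\sum_i\min(b_i,\tau)=\delta/2.$$
Hence $\tau_a(\delta/2)\le\tau/2$ and $b_i/\tau\le a_i/\tau_a(\delta/2)$. It follows that $\Phi_b(\delta)\le\Phi_a(\varepsilon/200)$. Now substitute $n\le1+\Phi_b(\delta)$ and $n^{2/3}\delta^{-1/3}\le n+1/\delta$ into (5). □

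*Proof of the upper bounds in Theorem 2.* We have $\tau_b(\delta)\ge\delta/N$. For either budget rule, (2) therefore gives, in a good epoch,
$$\Phi_b(\delta)\le\sum_i\big(\log^*(1/\delta)+Nb_i\big)\le N(\ell+C).$$
The rule $g_1$ now gives (3). Under $g_2$, $\delta$ is of order $\varepsilon/\ell$, and
$$N^{2/3}(\ell/\varepsilon)^{1/3}\le\ell^{-1/3}(N\ell+1/\varepsilon).$$
We may therefore take $U=(1+C\ell^{-1/3})(\sigma^2/(2\varepsilon)+N\ell)$. □

## VI. Converse Analysis

Fix any protocol with $B=B^\pi(a)<\infty$. Write
$$\langle f\rangle=\lim\frac1T\sum_{t\le T}\mathbb Ef(t),$$
identifying events with their indicators. The limit is taken along one sequence of horizons on which $\langle Q\rangle=B$ and the countably many averages used below converge.

The mean backlog grows by at most one per slot, so $\sum_{t\le T}\mathbb EQ(t)\ge(\mathbb EQ(T))^2/2$. Hence $\mathbb EQ(T)=O(\sqrt T)$. Consequently, our averages are invariant under fixed time shifts, and the fraction of slots without a delivery is $\varepsilon$.

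### A. Charging Lost Slots to Devices

For the analysis only, extend the feedback of each collision by the two smallest indices among the transmitters. Fix the shared randomness. The event that a given extended history occurs is then an intersection of $N$ conditions, each involving only one device's arrivals and private randomness. The devices' next actions are therefore conditionally independent given that history.

Let $p_i$ be the conditional probability that device $i$ transmits. Its *default* is to transmit if $p_i>1/2$, and to stay silent otherwise. It is *exposed* if fewer than two devices of smaller index transmit. It is *charged* if either of the following holds:

- it is exposed and departs from its default;
- it successfully sends a control packet.

Put $w_i=\langle i\text{ is charged}\rangle$.

**Lemma 2.** $\sum_iw_i\le5\varepsilon$.

*Proof.* Condition as above, and let $q_i=\min(p_i,1-p_i)$ and $q=\sum_iq_i$. The expected number of charges of the first kind is $\sum_i\Pr(i\text{ exposed})q_i$. This is at most $q$. It is also at most 2, because $q_i\le p_i$ and at most two exposed devices transmit.

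Generate device $i$'s decision by a fair coin with probability $2q_i$, and by its default otherwise. If any coin is used, the probability of exactly one transmitter is at most $1/2$. Thus
$$\Pr(\text{idle or collision})\ge\tfrac12(1-e^{-2q})\ge\tfrac15\min(q,2).$$
Each charge of the second kind occupies a slot that has no delivery and is neither idle nor a collision. Averaging over time proves the claim. □

### B. The Reserve of a Single Device

Fix a device $i$, and write
$$\nu=w_i/a_i,\qquad B_i=\langle Q_i\rangle,\qquad F_j=\langle Q_i\le j\rangle,\qquad F_{-1}=0.$$
The next lemma says that a rarely charged device must transmit even when nothing new has arrived, so its queue sometimes drops one level further.

**Lemma 3.** *For integers $j\ge0$ and $L\ge1$, with $x=a_iL$,*
$$\langle Q_i(t)\le j,\ i\text{ delivers in }(t,t+L]\rangle\le4^xF_{j-1}+(1+4^x)x\nu.\tag{7}$$

*Proof.* Construct a second run by deleting device $i$'s arrivals in $(t,t+L]$ and keeping all other randomness. Its law is the original law conditioned on an event of probability $(1-a_i)^L\ge4^{-x}$. Any event is therefore at most $4^x$ times as likely in the second run.

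Suppose the event on the left of (7) occurs and $i$ is charged in neither run during the window. Let $u$ be its first delivery in the window in the original run. We show that the extended histories agree before slot $u$, and that $i$ delivers at $u$ in both runs.

Assume the histories agree before a slot $v\le u$ of the window. The other devices act identically at $v$, so $i$ has the same default and the same exposure in both runs.

- If $i$ is not exposed, its action does not affect the extended feedback, and $v<u$.
- If $i$ is exposed, it follows its default in both runs. The feedback can then differ only if $i$ transmits alone. In that case, being uncharged, it delivers in both runs, and $v=u$.

This proves the assertion. In the second run, $i$ has a delivery and no arrival in the window, so $Q_i(t+L)\le j-1$. A union bound gives (7), since the average probability of a charge in the window is at most $Lw_i=x\nu$. □

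The comparison stops at the device's first successful packet. This is why the length of the headers is irrelevant.

**Lemma 4.** *The following hold.*

*(a) If $\nu\le1/20$, then $B_i\ge1/10$.*

*(b) For every integer $0\le k\le\log^*(1/\nu)$,*
$$\langle(k-Q_i)^+\rangle\le\log^*\langle|Q_i-k|\rangle+6.$$

*(c) $B_i\ge\log^*(1/\nu)-10$.*

*Proof.* See Appendix C. □

### C. Lower Bounds for the Network

By (2), for every $\tau>0$,
$$\log^*(a_i/w_i)\ge\log^*(a_i/\tau)-w_i/\tau.\tag{8}$$

*Proof of the lower bound in Theorem 1.* By (1), it suffices to bound $\Phi_a(200\varepsilon)$ when $200\varepsilon<\rho$. Let $\tau=\tau_a(200\varepsilon)$. Either $w_i>a_i/20$ or Lemma 4(a) applies, so
$$B_i+2w_i/\tau\ge\tfrac1{10}\min(a_i/\tau,1).$$
Summing and using Lemma 2 gives $B+10\varepsilon/\tau\ge20\varepsilon/\tau$. Thus $\varepsilon/\tau\le B/10$.

At most $200\varepsilon/\tau\le20B$ devices have $a_i>\tau$. Summing Lemma 4(c) and (8) over them yields
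$$\Phi_a(200\varepsilon)\le B+5\varepsilon/\tau+200B\le202B.\qquad\square$$

*Proof of the lower bounds in Theorem 2.* Take $\tau=\varepsilon/N$. Then $\log^*(a_i/\tau)\ge\ell-1$ by (2), and $\sum_iw_i/\tau\le5N$. Lemma 4(c) and (8) give $B\ge N(\ell-16)$.

For (4), we must show that the two costs add. Consider any sequence of instances and protocols with $\varepsilon\to0$. Passing to subsequences, assume that $\sigma\to\sigma_0$ and that the comparison between $N\ell^2$ and $1/\varepsilon$ does not change. If $N\ell^2\le1/\varepsilon$, then (1) suffices. Otherwise the target is at most $2N\ell^2$, so we may assume $B\le2N\ell^2$.

Apply Lemma 4(b) with $k=\min(\ell,\log^*(a_i/w_i))$. By (2), (8) and concavity of the logarithm,
$$\Delta:=\langle(N\ell-Q)^+\rangle\le13N+\sum_i\log_2(B_i+\ell)=O(N\log\ell).$$

Fix $h>0$ and an integer $K$, and put $m=\lfloor h/\varepsilon^2\rfloor$. At most one packet leaves per slot. Hence, for $0\le j\le K$ and $t\ge Km$,
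$$Q(t)\ge Q(t-jm)+S_j,\qquad S_j=A(t-jm,t]-jm.$$
Maximizing over $j$ and averaging gives
$$B\ge N\ell-(K+1)\Delta+\mathbb E\max_{0\le j\le K}S_j.$$

By the Lindeberg central limit theorem, $(\varepsilon S_j)_j$ converges in law to $(\sigma_0\beta(jh)-jh)_j$, where $\beta$ is standard Brownian motion. Fatou's lemma gives
$$\liminf\ \varepsilon\,\mathbb E\max_jS_j\ge\mathbb E\max_{0\le j\le K}(\sigma_0\beta(jh)-jh).$$
As the grid is refined and extended, the right side tends to $\mathbb E\sup_{u\ge0}(\sigma_0\beta(u)-u)=\sigma_0^2/2$. For each fixed grid, $(K+1)\Delta=o(N\ell)$. This proves (4). □

*Proof of Theorem 3.* See Appendix D. □

## VII. Illustrative Results

*1) Dense homogeneous network:* Take equal rates and $\varepsilon=1/N$. The mean backlogs compare as follows.

| Scheme | Mean backlog |
|---|---|
| Centralized, all queues known | $(1+o(1))N/2$ |
| Guarantees of [5], [7] | $O(N^2)$ |
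| Any protocol with the non-emptiness bit | $\Omega(N(\log N)^{2/3})$ |
| Algorithm 2 with $g_2$ | $(1+o(1))N\log^*N$ |
| Optimum with known rates and unlimited headers | $(1+o(1))N\log^*N$ |

*2) Power-law traffic:* Suppose $a_i$ is within fixed factors of $i^{-s}$, where $s>1$, and $N$ is sufficiently large in terms of $\varepsilon$. At the relevant water levels, $\sum_i\min(a_i,\tau)=\Theta(\tau^{1-1/s})$ and $\sum_i\log^*(a_i/\tau)=\Theta(\tau^{-1/s})$. For small $\varepsilon$, Theorem 1 gives
$$B^*(a)=\Theta\big(\varepsilon^{-1}+\varepsilon^{-1/(s-1)}\big).$$
Distributed access thus matches the order of centralized scheduling exactly when $s\ge2$.

## VIII. Conclusion

A learned DA/RA threshold with one piggybacked bit is optimal among all protocols on the collision channel, in the senses of Theorems 1 and 2. For comparable rates, longer headers and prior traffic knowledge do not improve even the leading constant. The bit should compare the queue with a reserve of iterated-logarithmic size. Extensions to slice reservations, fading and delayed feedback remain open.

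## Appendix

### A. Proof of Lemma 1

*DA devices.* Drop the index $i$, and note that $20\le aL\le81$. Let $J$ be the index of the last visit of a cycle. Let $A_d$ count the arrivals in the $\Lambda_dL$ slots following the cycle's start.

If visit $d$ occurs, it finds at least $k-d+A_d$ eligible packets. It ends the cycle if it finds at least $k+2$. Since $\Lambda_d\ge d+1$,
$$\Pr(J>d)\le\Pr(A_d\le\Lambda_d)\le2^{\Lambda_d}\mathbb E2^{-A_d}\le(2e^{-10})^{\Lambda_d}\le e^{-9\Lambda_d}.\tag{9}$$

Visits $0,\dots,k-1$ and visit $J$ waste nothing, and any other visit wastes at most one slot. Thus $Z\le(J-k)^+$, and
$$\mathbb Ee^{Z/10}\le1+\sum_{j\ge1}e^{j/10}e^{-9(\Lambda_k+j-1)}\le1+1/\Lambda_k\le e^{\tau/b}.$$

The arrivals plus wasted slots of the cycle number at most $G=A_J+J$. Cycle starts are at least $L$ rounds apart. Grouping possible starts into blocks of length $L$, the required fourth moment is at most
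$$\sum_{s\le r}\Pr(\text{a cycle starts at }s)\,\mathbb E[G^4;\Lambda_JL>r-s]\le\mathbb E[G^4\Lambda_J].$$
Binomial moments give $\mathbb E(A_d+d)^8\le C\Lambda_d^8$. By Cauchy–Schwarz and (9),
$$\mathbb E[G^4\Lambda_J]\le C\sum_{d\ge0}\Lambda_d^5\Pr(J\ge d)^{1/2}\le C+C\sum_{d\ge1}(32e^{-4.5})^{\Lambda_{d-1}}\le C.$$

*RA group.* Its total arrival rate is at most $2\delta$. With no contender, $Z=1$. With $u\ge1$ contenders, the splitting tree has $u-1$ splits into two nonempty groups. If it has $v$ other splits, it uses $2(u-1+v)+1$ slots, of which $u$ are successes. Hence $Z=u-1+2v$.

Each split leaves a group empty with conditional probability at most $1/2$. Given $u$, the variable $Z$ is therefore stochastically dominated by $1+\sum_{j=1}^u(1+2\Gamma_j)$, where the $\Gamma_j$ are independent and $\Pr(\Gamma_j=v)=2^{-v-1}$ for $v\ge0$. Moreover,
$$\mathbb Ee^{(1+2\Gamma_j)/10}=\frac{e^{0.1}}{2-e^{0.2}}<1.42.$$
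The number of contenders is at most the number of arrivals in the cycle. Hence
$$\ln\mathbb Ee^{Z/10}\le0.1+0.42\cdot2\delta L_0\le0.94\,\delta L_0.$$
The cycles have fixed length and $\delta L_0\le2$, so the fourth-moment bound follows as well. □

### B. Proof of Proposition 2

Let $M_m(t)\ge0$ be the quantity $M(t)$ for the run of Algorithm 1 in epoch $m$, with the maximum taken over $s_m\le r\le t$. The inputs of this run are independent of the epoch's arrivals.

Conditionally on good inputs, Proposition 1 gives $\mathbb EM_m(t)\le U$ and $\mathbb EM_m(t)^2\le C_a$.

For arbitrary inputs, the initial reserve is at most $N\log^*(N/\delta_m)\le C_a2^m$. A round adds at most $N$ arrivals and $N$ wasted DA slots. Its RA waste has second moment at most $C_a$ by the domination in Appendix A, since there are at most $N$ contenders. The conditional second moment of $M_m(t)$ is therefore at most $C_a4^m$.

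By Hoeffding's inequality, epoch $m$ is bad with probability at most $C_a\exp(-2^m/C_a)$. Thus, unconditionally,
$$\mathbb EM_m(t)\le U+C_a4^{-m},\qquad\mathbb EM_m(t)^2\le C_a.\tag{10}$$

Put $R_m=\sum_{j<m}(M_j(s_{j+1})+N)$, so that $\mathbb ER_m^2\le C_am^2$. For $t\in(s_m,s_{m+1}]$, choose $r$ as in the proof of (6). If $r>s_m$, then $Q(t)\le M_m(t)$.

Otherwise, split the count in (6) at the epoch boundaries. An earlier epoch $j$, including its dummies and the clearing step that follows it, contributes at most $M_j(s_{j+1})+N$. The current epoch contributes at most $M_m(t)-\delta_m(t-s_m)$. In both cases,
$$Q(t)\le M_m(t)+\big(R_m-\delta_m(t-s_m)\big)^+.$$

Over a good epoch, the last term sums to at most $R_m^2/\delta_m\le C_aR_m^2$. Over a bad epoch, it sums to at most $2^{m+1}R_m$, whose expectation on the bad event is at most $C_a$ by Cauchy–Schwarz. Combining these bounds with (10) and summing over $m\le\log_2T$ proves the proposition. □

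### C. Proof of Lemma 4

Let $\eta_L=\langle i\text{ has no delivery in }(t,t+L]\rangle$ and $x=a_iL$. Lemma 3 gives
$$F_j\le\eta_L+4^xF_{j-1}+(1+4^x)x\nu.\tag{11}$$

*(a)* Take $L=\lfloor1/a_i\rfloor$, so $2/3\le x\le1$. A window without a delivery either has no arrival or ends with a nonempty queue. Hence $\eta_L\le e^{-2/3}+1-F_0$. With $j=0$, (11) gives
$$B_i\ge1-F_0\ge\tfrac12(1-e^{-2/3}-5\nu)\ge1/10.$$

*(b)* Assume $k\ge1$, and put $\mu=\langle|Q_i-k|\rangle$. Without a delivery, either fewer than $x/2$ packets arrive or the queue rises by at least $x/2$. The inequalities of Chebyshev and Markov give $\eta_L\le4(1+\mu)/x$.

Let $h_0=\log^*(65^2(1+\mu)^2)$. Since $65^2(1+\Lambda_h)^2\le\Lambda_{h+4}$ for all $h\ge0$, we have $h_0\le\log^*\mu+4$. We claim that
$$F_j\le\Lambda_{k-2-j}^{-1/2}\qquad\text{for }-1\le j\le k-2-h_0.\tag{12}$$

The case $j=-1$ is trivial. For the inductive step, put $y=\Lambda_{k-2-j}\ge65^2(1+\mu)^2$. The induction hypothesis gives $F_{j-1}\le2^{-y/2}$. Also $\nu<1/\Lambda_{k-1}\le2^{-y/2}$. Take $L=\lfloor y/(8a_i)\rfloor$, so that $y/16\le x\le y/8$. Then (11) gives
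$$F_j\le\frac{64(1+\mu)}y+2^{-y/4}\Big(1+\frac y4\Big)\le\frac{65(1+\mu)}y\le y^{-1/2}.$$
This proves (12).

Now $D:=\langle(k-Q_i)^+\rangle=\sum_{j=0}^{k-1}F_j$. The terms covered by (12) sum to at most 1, and at most $h_0+1$ terms remain. Thus $D\le\log^*\mu+6$.

*(c)* Take any $k$ allowed in (b). If $B_i\le k$, then $\mu=B_i-k+2D\le2D$. Hence $D\le\log^*(2D)+6$, which forces $D\le10$. Since $B_i\ge k-D$, we have $B_i\ge k-10$ in all cases. This excludes $\nu=0$, and taking the largest allowed $k$ proves (c). □

### D. Proof of Theorem 3

Assume $B<\infty$, and put $\lambda=\log_2(1/\varepsilon)$. By Lemma 2, at least half of the devices have $\nu\le14\varepsilon$. Fix one of them. It suffices to show $B_i\ge c\lambda^{2/3}$, so assume $B_i\le\lambda^{2/3}$.

*Step 1: The queue is rarely empty.* Let $m=\lfloor1/a_i\rfloor$, and let $L$ be the largest even integer with $x=a_iL\le\lambda/4$. Let $E_t$ be the event that, at device $i$:

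- $Q_i(t)=0$;
- a packet arrives in $(t,t+m]$, and at least $x/4$ packets arrive in $(t,t+L/2]$;
- there is no delivery in $(t,t+L]$.

The arrival conditions are independent of $Q_i(t)$. For small $\varepsilon$, they hold with probability at least $1-e^{-2/3}-8/x\ge1/3$. Lemma 3 with $j=0$ gives
$$\langle E_t\rangle\ge F_0/3-C\lambda\sqrt\varepsilon.$$

Fix $u$. Each event $E_t$ with $u-L\le t\le u-L/2$ forces $Q_i(u)\ge x/4$. At most $m$ of these events hold together, because $E_t$ keeps the queue nonempty from $t+m$ through $t+L$. Therefore
$$B_i\ge\frac x4\cdot\frac L{2m}\langle E_t\rangle\ge\frac{x^2}8\langle E_t\rangle.$$
It follows that $F_0+\nu\le C_1\lambda^{-4/3}$ for an absolute constant $C_1$.

*Step 2: The bit is then rarely informative.* Each delivery with bit 0 can be matched to a distinct arrival that found the queue empty. Such deliveries have rate at most $a_iF_0$.

Take a window of length $L'=\lfloor\lambda^{4/3}/(8C_1a_i)\rfloor$, and put $x'=a_iL'$. The average probability that $i$ is charged or delivers with bit 0 in the window is at most $x'(\nu+F_0)\le1/8$.

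Construct a second run by independently resampling $i$'s arrivals in the window. With average probability at least $3/4$, neither run contains such a charge or delivery. The induction in Lemma 3 then continues through the entire window, since every packet delivered by $i$ has header 1. The two runs thus have equally many deliveries by $i$.

The difference of the two arrival counts has variance $2x'(1-a_i)\ge x'$. By the central limit theorem, its absolute value is at least $\sqrt{x'}/2$ with probability at least $1/2$, once $\varepsilon$ is small enough. The final queues therefore differ by at least $\sqrt{x'}/2$ with average probability at least $1/4$. Both runs have the original law, so $2B_i\ge\sqrt{x'}/8$. Hence $B_i\ge c\lambda^{2/3}$. □
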